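\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\def\T{^\mathrm{\scriptscriptstyle T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\VAR}{{\rm var}}
\newcommand{\MNP}{\mathcal{M}_{\rm NP}}

\begin{document}

\title{A Short Proof of the Semiparametric Efficiency Bound for Network Treatment Effects Under Partial Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{PK} found the efficient influence function and the semiparametric efficiency bound for a family of network causal effects under partial interference. We give a short proof of their theorem. Double robustness, applied once under each of two laws, writes the difference between the two values of the estimand as a single integral against the difference between the laws. The pathwise derivative then follows by dominated convergence. The proof does not factor the likelihood, differentiate a nuisance function, or bound a second-order remainder, and the perturbed propensity score never appears. We conclude by comparing the argument with the usual von Mises expansion.
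\end{abstract}

\section{Introduction}

\subsection{Motivation: Proving Efficiency Bounds Under Partial Interference}

Under partial interference, a unit's outcome may depend on the treatments of its own cluster, but not on those of other clusters \citep{Sobel,HH}. The main theorem of \citet{PK}, Theorem 3.1 in the arXiv version, gives the efficient influence function for a family of effects in this setting, including direct and spillover effects. Their proof follows \citet{Newey} and \citet{Hahn}. It splits the likelihood and the score into four parts, describes the tangent space, differentiates the estimand, and matches the derivative with the products of the candidate influence function and each part of the score. Related bounds were later obtained by \citet{Qu} and \citet{Lee}.

Several general methods shorten such calculations. For example, one can treat the data as discrete and use point-mass contamination or derivative rules \citep{Hines,Kennedy}. This quickly produces a candidate, which must then be verified for general data. The shortest verification we know of computes the remainder in a von Mises expansion and shows that its derivative vanishes; see Section 3.2 of \citet{Kennedy} and Lemma 2 of \citet{KBW}. Alternatively, \citet{Luedtke} applies a chain rule to differentiable Hilbert-valued maps, and \citet{CKB} deduce pathwise differentiability from Neyman orthogonality, smoothness of the nuisance functions, and a Hellinger--Lipschitz condition. Each of these arguments needs a derivative or a rate for the nuisance functions along a submodel.

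\subsection{Our Contribution}

We show that neither is needed. To see the idea, suppose there is one cluster type, and let $\phi(e,g)$ be the augmented inverse probability-weighted function built from a propensity score $e$ and an outcome regression $g$. Take $e^*$ from the true law $P^*$, and take $g_t$ from a perturbed law $P_t$. Then $\phi(e^*,g_t)$ has the correct propensity score under $P^*$ and the correct outcome regression under $P_t$. It is therefore unbiased for the estimand $\theta$ under \emph{both} laws, so
\begin{align}\label{eq:idea}
\frac{\theta(P_t)-\theta(P^*)}{t}=\int \phi(e^*,g_t)\,\frac{d(P_t-P^*)}{t}\ .
\end{align}
This identity is exact. As $t\to0$, its right side tends to the inner product of $\phi(e^*,g^*)$ with the score, because $g_t\to g^*$. The product rule then accounts for several cluster types.

The ingredients are classical. The function $\phi$ goes back to \citet{RRZ}, and its double robustness to \citet{SRR}; see \citet{Liu} and \citet{PK} for the version under partial interference. The closest earlier idea is that double robustness forces orthogonality to nuisance scores \citep[Lemma 1]{RR}. \citet{Ying} develops this by comparing two laws that share the estimand and one nuisance function, whereas the two laws in \eqref{eq:idea} need share neither. Obtaining a derivative from a continuous secant slope is Carath\'eodory's device \citep{Kuhn}. Our contribution is the use of \eqref{eq:idea} as the proof; the theorem is due to Park and Kang.

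\section{Setup}

\subsection{Notation}

We keep the notation of \citet{PK}, without the cluster index. A cluster has a type $L\in\{1,\ldots,K\}$ and data $O=(Y,A,X)$. If $L=k$, it has $M_k$ units, with outcomes $Y\in\mathbb{R}^{M_k}$, treatments $A\in\{0,1\}^{M_k}$, and covariates $X\in\mathcal{X}(k)$. The model $\MNP$ states that the clusters are independent copies of $(O,L)$, and leaves the law of $(O,L)$ unrestricted.

Write $W=(X,L)$, and let $\sum_a$ run over the treatment vectors of the cluster at hand. Let $p_k={\rm pr}(L=k)>0$ and $e(a\mid W)={\rm pr}(A=a\mid W)$. Let $g(a,W)$ and $\Sigma(a,W)$ be the conditional mean and covariance of $Y$ given $A=a$ and $W$. An asterisk marks a true value, and $E$ and $\VAR$ refer to the true law $P^*$.

\subsection{Causal Estimands and Their Identification}

Let $Y(a)$ be the vector of potential outcomes under treatment vector $a$. The estimands are
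\begin{align*}
\theta_k^*=\sum_a E\big\{w_k\T(a,X)Y(a)\mid L=k\big\}\ ,\qquad \tau^*=\sum_{k=1}^K v_k(p_k^*)\,\theta_k^*\ .
\end{align*}
Here, the $w_k$ are known weight vectors for which these expectations are finite, and the $v_k$ are known continuously differentiable functions. Park and Kang assume the following.

\begin{assumption}\label{as}
For every $k$, $a$, and $x\in\mathcal{X}(k)$: (A1) \textit{Consistency}: $Y=Y(A)$; (A2) \textit{Ignorability}: $Y(a)$ is independent of $A$ given $W$; (A3) \textit{Overlap}: $c<e^*(a\mid x,k)<1-c$ for a constant $c>0$; (A4) \textit{Moments}: $g^*(a,W)$ and $\Sigma^*(a,W)$ have finite means given $L=k$, and $\Sigma^*(a,x,k)$ is positive definite.
\end{assumption}

The outcomes matter only through one scalar $Z$. Define
\begin{align*}
Z=w_L\T(A,X)Y\ ,\qquad \mu(a,W)=w_L\T(a,X)g(a,W)\ ,\qquad m(W)=\sum_a\mu(a,W)\ ,
\end{align*}
so that $\mu$ is the regression of $Z$ on $(A,W)$. By (A1), $|Z|\le\sum_a|w_L\T(a,X)Y(a)|$, and hence $E|Z|<\infty$. By (A1)--(A3), the estimands are the values at $P^*$ of the functionals
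\begin{align}\label{eq:id}
\theta_k(P)=E_P\{m(W)\mid L=k\}\ ,\qquad \tau(P)=\sum_{k=1}^K v_k(p_k)\,\theta_k(P)\ ,
\end{align}
where $m$ and $p_k$ are computed under $P$. From here on, we use only $E|Z|<\infty$, the bound $e^*>c$, and the inverse weighting identity
\begin{align}\label{eq:ipw}
E\bigg\{\frac{\delta(A,W)}{e^*(A\mid W)}\,\bigg|\,W\bigg\}=\sum_a\delta(a,W)\ ,
\end{align}
which holds for every function $\delta$.

\subsection{Submodels and Efficiency}\label{sec:sub}

A \emph{smooth submodel} is a family of laws $P_t$, for $t$ near zero, at which \eqref{eq:id} is defined, with $P_0=P^*$ and with densities $f_t$ relative to a $\sigma$-finite measure $\nu$ such that
\begin{align*}
\big(\sqrt{f_t}-\sqrt{f_0}\big)/t\ \longrightarrow\ s\sqrt{f_0}/2\quad\text{in }L^2(\nu)\text{ as }t\to0\ .
\end{align*}
The score $s$ has mean zero and finite variance \citep[Lemma 25.14]{vdV}. A subscript $t$ marks a quantity computed under $P_t$. Submodels with a vector parameter are handled by restricting them to lines through the true value.

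Park and Kang differentiate under the integral sign along their submodels, and we make the condition for this step explicit. Call a smooth submodel \emph{admissible} if some function $F\ge1$, integrable under every $P_t$, satisfies
\begin{subequations}\label{eq:adm}
\begin{align}
&|Z-\mu_t(A,W)|+|m_t(W)|\le F\quad\text{for all }t\ ,\label{eq:env}\\
&\int F\,\Big|\frac{f_t-f_0}{t}-sf_0\Big|\,d\nu\longrightarrow0\quad\text{as }t\to0\ .\label{eq:L1}
\end{align}
\end{subequations}
By the triangle inequality, \eqref{eq:L1} implies $E(F|s|)<\infty$ and $\int F|f_t-f_0|\,d\nu\to0$.

Admissibility places no condition on $P^*$. If $Z$ is bounded, every smooth submodel is admissible. In general, it suffices to have an envelope \eqref{eq:env} with bounded second moments. Some condition of this kind is unavoidable in any proof: with unbounded outcomes, two smooth submodels can have the same score and give $\tau$ different derivatives. See Section \ref{sec:detailsub} of the supplementary material for these facts.

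As usual \citep[Section 25.3]{vdV}, the tangent space is the closed linear span in $L^2(P^*)$ of the scores of these submodels. The \emph{efficient influence function} is the element $\varphi$ of the tangent space with $\dot\tau=E(\varphi s)$ along each of them, where a dot denotes the derivative at $t=0$. The \emph{efficiency bound} is the supremum of their Cram\'er--Rao bounds $\dot\tau^2/E(s^2)$ over $s\neq0$.

\section{Global Efficiency Under Partial Interference}\label{sec:main}

Theorem \ref{thm} restates the result to be proved.

\begin{theorem}[Global Efficiency; \citealp{PK}]\label{thm}
Suppose Assumption \ref{as} holds and the $p_k^*$ are unknown. Define
\begin{align*}
\varphi&=\sum_{k=1}^K v_k(p_k^*)\,\varphi_k+\sum_{k=1}^K\big\{\ind(L=k)-p_k^*\big\}\,v_k'(p_k^*)\,\theta_k^*\ ,\\
\varphi_k&=\frac{\ind(L=k)}{p_k^*}\bigg[\frac{w_k\T(A,X)\{Y-g^*(A,X,k)\}}{e^*(A\mid X,k)}+\sum_a w_k\T(a,X)g^*(a,X,k)-\theta_k^*\bigg]\ .
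\end{align*}
In model $\MNP$, the efficiency bound for $\tau^*$ equals $\VAR(\varphi)$. Whenever this variance is finite, $\varphi$ is the efficient influence function of $\tau^*$.
\end{theorem}

The proof is in Section \ref{sec:proof} of the supplementary material. Three remarks are in order. First, finite variance is implicit in the original statement, since an influence function is square integrable by definition. It does not follow from (A4), which gives $g^*$ only a first moment. Our proof also covers the remaining case, where the bound is infinite and so no efficient influence function exists.

Second, the answer does not depend on the details of \eqref{eq:adm}. The proof shows that $\dot\tau=E(\varphi s)$ along $f_t=(1+ts)f_0$ for every bounded mean-zero $s$, and these equations determine a mean-zero integrable $\varphi$ uniquely. Hence, every class of smooth submodels that includes these linear ones and admits an influence function yields the same $\varphi$ and the same bound.

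Third, $\varphi$ is the sum of a residual term with mean zero given $(A,W)$, a function of $W$ with mean zero given $L$, and a centered function of $L$. Their variances add, which recovers the explicit bound of Park and Kang:
\begin{align*}
\VAR(\varphi)={}&\sum_{k=1}^K\frac{v_k(p_k^*)^2}{p_k^*}\,E\bigg[\sum_a\frac{w_k\T(a,X)\Sigma^*(a,W)w_k(a,X)}{e^*(a\mid W)}+\{m^*(W)-\theta_k^*\}^2\,\bigg|\,L=k\bigg]\\
&+\VAR\big\{v_L'(p_L^*)\,\theta_L^*\big\}\ .
\end{align*}

\section{Discussion}

This paper obtains the efficiency bound of \citet{PK} from one identity and one limit. It is instructive to see where the work of the usual argument has gone. When $K=1$, the von Mises expansion reads
\begin{align*}
\theta_t-\theta^*=\int\phi(e^*,g^*)\,d(P_t-P^*)+E_t\bigg[\sum_a\bigg\{\frac{e_t(a\mid W)}{e^*(a\mid W)}-1\bigg\}\big\{\mu^*(a,W)-\mu_t(a,W)\big\}\bigg]\ .
\end{align*}
To use it, one must show that the last term is $o(t)$, which calls for rates for the perturbed nuisance functions under a law that is itself moving. Identity \eqref{eq:idea} is algebraically equivalent to this expansion, but keeps the two terms together. The factor of order $t$ is then $P_t-P^*$, whose derivative is given by the definition of a submodel. All that is left to check is that $\mu_t\to\mu^*$, at any rate, and this takes one inequality.

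We have addressed only the global efficiency theorem. The construction of estimators that attain the bound is a separate matter, for which we refer to \citet{Liu} and \citet{PK}.

\appendix

\section*{Supplementary Material}

Section \ref{sec:add} states two lemmas and an example. Section \ref{sec:proof} proves Theorem \ref{thm}, and Section \ref{sec:lemmas} proves the lemmas.

\section{Additional Results}\label{sec:add}

\subsection{Details of Section \ref{sec:main}}

The key step is the version of \eqref{eq:idea} within a cluster type. Fix $k$ and an admissible submodel, and put
\begin{align*}
h_t=\frac{Z-\mu_t(A,W)}{e^*(A\mid W)}+m_t(W)\ ,\qquad u_t=\frac{\ind(L=k)}{p_{k,t}}\,(h_t-\theta_k^*)\ .
\end{align*}
The propensity score in $h_t$ is the true one for every $t$. Note that $u_0=\varphi_k$ and $|h_t|\le F/c$.

\begin{lemma}[Secant Identity]\label{lem:secant}
We have $E_t(u_t)=\theta_{k,t}-\theta_k^*$ and $E(u_t)=0$. Consequently,
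\begin{align*}
\theta_{k,t}-\theta_k^*=\int u_t\,(f_t-f_0)\,d\nu\ .
\end{align*}
\end{lemma}

\subsection{Details of Section \ref{sec:sub}}\label{sec:detailsub}

The next lemma adapts two standard facts; compare Example 25.16 of \citet{vdV} and Lemma I.7.2 of \citet{IH}.

\begin{lemma}[Admissible Submodels]\label{lem:adm}
(a) If $s$ is bounded and $E(s)=0$, then $f_t=(1+ts)f_0$ is an admissible submodel with score $s$.
(b) A smooth submodel is admissible if \eqref{eq:env} holds for some $F\ge1$ with $\sup_tE_t(F^2)<\infty$. In particular, if $Z$ is bounded on the sample space, every smooth submodel is admissible.
\end{lemma}

Only part (a) enters the proof of Theorem \ref{thm}. Part (b) shows that \eqref{eq:adm} is mild, and the following example shows that it cannot simply be dropped. The example reflects the familiar sensitivity of a mean to its tails \citep{BS}.

Take $K=M_1=1$, no covariates, ${\rm pr}(A=1)=1/2$, $w_1(a)=2a-1$, and $v_1=1$, so that $\tau$ is the average treatment effect. In a first submodel, $Y$ given $A$ is Bernoulli with mean $1/2+tA$, so $\tau_t=t$. In a second, a treated outcome is replaced, with probability $t^4$, by $t^{-3}$ times a standard exponential variable. Now $\tau_t=2t+O(t^4)$. Given $A=1$, the replacement multiplies the root density on $\{0,1\}$ by $(1-t^4)^{1/2}$. It also adds a piece on $\mathbb{R}\setminus\{0,1\}$ whose $L^2$ norm is $t^2$ and whose derivative in $t$ has norm $O(|t|)$. Thus, both submodels are continuously differentiable in quadratic mean and have the same nonzero score at $t=0$, and their laws satisfy (A3) and (A4). Yet $\dot\tau=1$ in one and $\dot\tau=2$ in the other.

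\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Fix an admissible submodel. First, we show that $h_t\to h_0$. Let $\delta_t=\mu^*-\mu_t$. The variable $\{Z-\mu_t(A,W)\}\,{\rm sign}\,\delta_t(A,W)$ is bounded by $F$ in absolute value. It has mean $E|\delta_t(A,W)|$ under $P^*$ and mean zero under $P_t$. Also, $h_t-h_0=\delta_t(A,W)/e^*(A\mid W)-\sum_a\delta_t(a,W)$. Applying \eqref{eq:ipw} to $|\delta_t|$, we get
\begin{align}\label{eq:cont}
E|h_t-h_0|\le\frac{2}{c}\,E|\delta_t(A,W)|\le\frac{2}{c}\int F\,|f_t-f_0|\,d\nu\longrightarrow0\ .
\end{align}

Second, we differentiate. Since $F\ge1$ and $E(s)=0$, \eqref{eq:L1} gives $\dot p_k=E[\{\ind(L=k)-p_k^*\}s]$. In particular, $p_{k,t}\to p_k^*>0$. So $|u_t|\le CF$ for a constant $C$ and all small $t$, and $u_t\to\varphi_k$ in $P^*$-probability by \eqref{eq:cont}. Lemma \ref{lem:secant}, then \eqref{eq:L1}, and then dominated convergence with the bound $CF|s|$ give
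\begin{align*}
\frac{\theta_{k,t}-\theta_k^*}{t}=\int u_t\,\frac{f_t-f_0}{t}\,d\nu=E(u_ts)+o(1)\longrightarrow E(\varphi_ks)\ .
\end{align*}
By the product and chain rules,
\begin{align}\label{eq:grad}
\dot\tau=\sum_{k=1}^K\big\{v_k(p_k^*)\,\dot\theta_k+v_k'(p_k^*)\,\theta_k^*\,\dot p_k\big\}=E(\varphi s)\ .
\end{align}

Lastly, we find the bound. Lemma \ref{lem:secant} at $t=0$ gives $E(\varphi_k)=0$, so $E(\varphi)=0$. By \eqref{eq:grad} and the Cauchy--Schwarz inequality, no Cram\'er--Rao bound exceeds $\VAR(\varphi)$. Conversely, let $s_n$ be $\varphi\ind(|\varphi|\le n)$ minus its mean, which is a score by Lemma \ref{lem:adm}(a). With $b_n=E\{\varphi^2\ind(|\varphi|\le n)\}$, we have $E(\varphi s_n)=b_n$ and $E(s_n^2)\le b_n$. Whenever $b_n>0$, the corresponding Cram\'er--Rao bound is therefore at least $b_n$. Since $b_n\uparrow\VAR(\varphi)$, the efficiency bound equals $\VAR(\varphi)$. If this is finite, then $s_n\to\varphi$ in $L^2(P^*)$. Hence $\varphi$ lies in the tangent space, and by \eqref{eq:grad} it is the efficient influence function. \qed

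\section{Proof of the Lemmas in Section \ref{sec:add}}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:secant}}

Since $|h_t|\le F/c$, the function $u_t$ is integrable under both laws. Under $P_t$, the residual $Z-\mu_t(A,W)$ has mean zero given $(A,W)$. So $E_t(h_t\mid W)=m_t(W)$, and $E_t(u_t)=\theta_{k,t}-\theta_k^*$ by \eqref{eq:id}. Under $P^*$, the same residual has conditional mean $\mu^*(A,W)-\mu_t(A,W)$. So \eqref{eq:ipw} gives
\begin{align*}
E(h_t\mid W)=\{m^*(W)-m_t(W)\}+m_t(W)=m^*(W)\ ,
\end{align*}
and $E(u_t)=0$ by \eqref{eq:id}. Subtracting the two expectations gives the identity. \qed

\subsection{Proof of Lemma \ref{lem:adm}}

(a) Restrict $t$ so that $|ts|\le1/2$. The submodel is smooth because $(\sqrt{1+ts}-1)/t\to s/2$ uniformly, and the integrand in \eqref{eq:L1} is zero. Marginal and conditional densities under $P_t$ are within a factor of $3$ of those under $P^*$. Hence \eqref{eq:id} is defined at $P_t$, and \eqref{eq:env} holds with
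\begin{align*}
F=1+|Z|+6\sum_aE\big(|Z|\,\big|\,A=a,W\big)\ .
\end{align*}
By \eqref{eq:ipw}, $E(F)\le1+(1+6/c)E|Z|<\infty$, and $E_t(F)\le3E(F)/2$.

(b) Let $r_t=(\sqrt{f_t}-\sqrt{f_0})/t$ and $r=s\sqrt{f_0}/2$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Then
\begin{align*}
\frac{f_t-f_0}{t}-sf_0=(r_t-r)\big(\sqrt{f_t}+\sqrt{f_0}\big)+r\big(\sqrt{f_t}-\sqrt{f_0}\big)\ ,
\end{align*}
and $B=\sup_t\|F(\sqrt{f_t}+\sqrt{f_0})\|$ is finite. Split the last term according to whether $F\le n$. By the Cauchy--Schwarz inequality, the integral in \eqref{eq:L1} is at most
\begin{align*}
B\|r_t-r\|+n\|r\|\,\big\|\sqrt{f_t}-\sqrt{f_0}\big\|+B\|r\ind(F>n)\|\ .
\end{align*}
Let $t\to0$ and then $n\to\infty$. If $Z$ is bounded, its regressions $\mu_t$ obey the same bound, and $F$ can be taken to be constant. \qed

\end{document}
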